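## Research Article

Claude

*Autonomous unpublished manuscript*

# Power Penalty Equations That No Explicit Linear Reformulation Makes Strongly Accretive in Any Norm

**Abstract:** The power penalty equation of a Horizontal Linear Complementarity Problem (HLCP) has been analysed by multiplying it by a constant matrix that makes it strongly monotone. We ask whether such a device exists for every matrix pair with the column W-property, if any multiplier, any number of linear auxiliary variables and any norm are allowed. We require that the coefficients and the norm do not depend on the right-hand side, and that each of the $n$ scalar nonlinear terms is evaluated once. The answer is yes for $n\le3$ and no in general. We construct sparse P-matrices of arbitrarily large order for which every strongly accretive reformulation of this kind must solve an inner problem coupling all but a bounded number of the $n$ nonlinear terms. This holds for all penalty parameters and for the HLCP itself. In particular, no stationary projection or modulus iteration of this kind is a contraction for these matrices in any norm.

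**Keywords:** Accretive operator, contraction, horizontal linear complementarity problem, P-matrix, power penalty methods

## INTRODUCTION

We study the following problem.

**Problem 1:** For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x,y\in\mathbb R^n$ with:

$$Ax-By=q,\qquad x\le0,\qquad y\le0,\qquad x^Ty=0\tag{1}$$

Let $a_i,b_i$ be the columns of $A,B$. The pair has the *column W-property* if every matrix whose $i$th column lies on the segment $[a_i,b_i]$ for each $i$ is nonsingular. This holds exactly when Problem 1 has a unique solution for every $q$ (Sznajder and Gowda, 1995). For $B=I$ it says that $A$ is a P-matrix.

Following Wang and Yang (2008) and Huang and Wang (2010), Hu *et al.* (2013) approximated Problem 1 by the equation:

$$\varphi_\lambda(x,y)=\begin{pmatrix}I&0\\-\beta I&I\end{pmatrix}\begin{pmatrix}Ax-By-q\\x+\lambda[y]_+^{1/k}\end{pmatrix}=0\tag{2}$$

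Here $\lambda>1$ and $k>0$. The left factor does not change the solutions. It serves to make $\varphi_\lambda$ strongly monotone, and their Assumption A1 guarantees that some $\beta$ achieves this. How far can the device be taken? One could use another multiplier, add variables, or replace monotonicity by its analogue in another norm, accretivity. Does some combination of these work for every pair with the W-property?

Particular choices are known to have limits. Diagonal scaling need not make a P-matrix monotone, and already for $n=3$ it can leave the handicap arbitrarily large (E.-Nagy and Végh, 2026). Matrices that are diagonally dominant up to a multiplier were studied by Morris and Namiki (2007). The usual contraction theorems for splitting and modulus methods assume positive definiteness or an H-matrix condition (Cottle *et al.*, 1992; Bai, 2010). We know of no obstruction covering all multipliers and all norms. The question has gained interest because contractions can now be solved in polynomial time in several non-Euclidean norms (Daskalakis *et al.*, 2026; Fearnley, 2026), whereas interior-point bounds for P-matrices still grow with the handicap (Ma *et al.*, 2026).

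We show that the answer is yes for $n\le3$ (Theorem 1) and no in general (Theorem 2), for reformulations that evaluate each nonlinear term once and whose coefficients and norm are independent of $q$. An accretive reformulation produces a continuous path of matrices satisfying a determinant inequality. For a matrix built from a triangulated sphere, we prove that such a path is trapped near the perturbations of bounded rank.

Several tools are borrowed. We describe methods in the feedback form used by Lessard *et al.* (2016), with the single-evaluation convention of Ryu (2020). Lemma 1 uses the first-moment equations of a two-state Markov jump system (Costa *et al.*, 2013). The signs in our example come from Kasteleyn (1967), and their effect on principal minors is the negative-cycle criterion of Bassett *et al.* (1968).

Scalar functions act on vectors componentwise, and $\mathcal D$ is the set of diagonal matrices with entries in $[-1,1]$. The digraph of a square matrix $C$ has an arc from $j$ to $i$ when $C_{ij}\ne0$. An index set $W$ is *closed* for $C$ if $C_{W^c,W}=0$. We write $\omega(C)$ for the size of the largest strongly connected component. Small perturbations of $C$ cannot decrease $\omega(C)$. The next section defines the reformulations, and the section after it proves the results.

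## THE PROBLEM AND ITS LINEAR REFORMULATIONS

Throughout, $(A,B)$ has the column W-property, $\lambda\in(1,\infty]$ and $k>0$.

**Problem 2:** Find $x,y$ with $Ax-By=q$ and $x+\lambda[y]_+^{1/k}=0$. For $\lambda=\infty$, this means Problem 1.

Put:

$$z=x-y,\qquad w=x+y,\qquad S=(A+B)^{-1}(B-A)\tag{3}$$

**Proposition 1:** Problem 2 is equivalent to:

$$z=Sw+2(A+B)^{-1}q,\qquad w=\psi(z)\tag{4}$$

where $\psi:\mathbb R\to\mathbb R$ is continuous, nonlinear, $C^1$ away from $0$, and $\psi(0)=0$. The convex hull $\Lambda$ of the values of $\psi'$ satisfies:

$$\Big[-1,\frac{\lambda-1}{\lambda+1}\Big]\subseteq\Lambda\subseteq[-1,1]\tag{5}$$

where the fraction is read as $1$ for $\lambda=\infty$.

**Proof:** We have $2(Ax-By)=(A+B)z+(A-B)w$. For $\lambda=\infty$ take $\psi(z)=-|z|$. Otherwise $z=-y-\lambda[y]_+^{1/k}$ is a decreasing bijection of the scalar $y$, so $w$ is a function of $z$. Its slope is $-1$ for $y<0$. For $y>0$ its slope is $(\gamma-1)/(\gamma+1)$, where $\gamma=(\lambda/k)y^{1/k-1}$. This $\gamma$ equals $\lambda$ if $k=1$ and takes all positive values otherwise. ∎

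Now let $m$ be any positive integer and let $P,Q,R,G,E,F$ be matrices independent of $q$, with $G$ of order $n$.

**Problem 3:** Find $\xi\in\mathbb R^m$ with:

$$\Phi_q(\xi):=P\xi-Q\psi(z)+Eq=0,\qquad\text{where}\quad z=R\xi+G\psi(z)+Fq\tag{6}$$

We call Problem 3 a *linear reformulation* of Problem 2 if two conditions hold.

* **(R1)** The inner equation in (6) always has a unique solution $z(\xi,q)$, and $I-GD$ is nonsingular for every diagonal $D$ with entries in $\Lambda$.
* **(R2)** For every $q$ and every solution $z$ of (4), some zero $\xi$ of $\Phi_q$ has $z(\xi,q)=z$.

The number $\omega(G)$ is the order of the largest coupled system that must be solved to evaluate $\Phi_q$. The reformulation is *explicit* if $\omega(G)=1$.

**Remark 1:** Equation (2) is explicit. Take $\xi=(x,y)$ and the inner equation $z=-2y+\psi(z)$, which gives $\lambda[y]_+^{1/k}=y-\psi(z)$. Here $G=I$, and (R1) holds because $1\notin\Lambda$ for finite $\lambda$. Left multipliers, invertible linear changes of $\xi$ and auxiliary variables defined by linear equations preserve the form (6) and do not change $G$.

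**Remark 2:** Let $\lambda=\infty$. A scalar projection step finds the complementary pair $(x_i,y_i)$ with a prescribed value of $x_i-\gamma y_i$, where $\gamma>0$. This is an inner equation with $G_{ii}=(\gamma-1)/(\gamma+1)$. So if $\Psi_q$ is the iteration map of projected Jacobi, projected SOR or the modulus splitting of Bai (2010), with or without momentum, then $\Phi_q(\xi)=\xi-\Psi_q(\xi)$ is explicit. Block methods give a block triangular $G$.

Some limit on the number of nonlinear evaluations is needed. The solution of Problem 1 is continuous and piecewise linear in $q$, so it has a closed formula if arbitrarily many absolute values are allowed.

## ACCRETIVITY ANALYSIS

We replace Assumption A1 of Hu *et al.* (2013) by a much weaker requirement on a linear reformulation.

**A2:** There are a norm on $\mathbb R^m$ and $\alpha>0$ such that, for all $q,\xi,\xi'$ and $t\ge0$:

$$\|t(\xi-\xi')+\Phi_q(\xi)-\Phi_q(\xi')\|\ge(t+\alpha)\|\xi-\xi'\|\tag{7}$$

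This is strong accretivity. In the Euclidean norm it is strong monotonicity. By the triangle inequality, it holds whenever the maps $\xi\mapsto\xi-\Phi_q(\xi)$ are contractions with a common factor.

In small dimensions a multiplier suffices. The following fact may be known in the language of Morris and Namiki (2007), and we include it for comparison.

**Theorem 1:** If $n\le3$, there is a matrix $X$ such that $X(Ax-By-q)$, regarded as a function of $\xi=z$ with $w=\psi(z)$, satisfies A2 in the $l_1$-norm for all $\lambda$ and $k$.

**Proof:** Differences of this function have the form $XC(z-z')$, where the $i$th column of $C$ lies on $[a_i,b_i]$. It therefore suffices to make $XA$ and $XB$ strictly column diagonally dominant with positive diagonals.

By the W-property and Gordan's theorem, each sign vector $\sigma$ has a vector $l_\sigma$ with $\sigma_il_\sigma^Ta_i>0$ and $\sigma_il_\sigma^Tb_i>0$ for all $i$. We take $l_{-\sigma}=-l_\sigma$. Any $X$ with $X^T\sigma=l_\sigma$ for all $\sigma$ is as required. This settles $n\le2$.

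For $n=3$ let $l_0,\dots,l_3$ correspond to $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. After perturbation and positive scaling, they satisfy a linear relation with all coefficients $\pm1$. The signs cannot split two against two, since evaluation at a suitable $a_i$ would give a contradiction.

If $\sum l_j=0$, the above $X$ exists, because this is also the only relation among the four sign vectors. Otherwise one $l_j$ is the sum of the others. Changing the signs of corresponding columns of $A,B$ and rows of $X$, we may assume $l_0=l_1+l_2+l_3$. Let $X$ have rows $l_1^T,l_2^T,l_3^T$. Then $XA$ and $XB$ have negative off-diagonal entries and positive column sums, as required. ∎

**Remark 3:** For every $n\ge2$, one variable can be split off. Let $\xi=z_1$, solve the other equations of (4) as the inner problem, and let $\Phi_q$ be the residual of the first equation. Then $G$ is $S$ with its first row set to zero, so $\omega(G)\le n-1$. The difference quotients of $\Phi_q$ are $\det(I-SD)/\det(I-GD)$ with $D\in\mathcal D$, and they have a positive minimum. So A2 holds. Theorem 2 will show that in general only a bounded number of variables can be split off.

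We begin by removing the norm and the auxiliary variables from the question. For matrices $S,T$ of order $n$, put $\Delta=S-T$. Call $T$ *compatible* with $S$ if:

$$\det\begin{pmatrix}I-(S-p\Delta)D_1&-p\Delta D_2\\-(1-p)\Delta D_1&I-(T+p\Delta)D_2\end{pmatrix}\ge0\tag{8}$$

for all $p\in[0,1]$ and $D_1,D_2\in\mathcal D$. This is a closed condition on $(S,T)$.

**Lemma 1:** Suppose a linear reformulation satisfies A2, and let $\theta>0$ satisfy $[-\theta,\theta]\subseteq\Lambda$. Then $\theta S$ is joined to $\theta G$ by a continuous path of matrices compatible with $\theta S$.

**Proof:** For diagonal $D$ with entries in $\Lambda$, put $J_D=P-QD(I-GD)^{-1}R$. We first show that:

$$\|(tI+J_D)\xi\|\ge(t+\alpha)\|\xi\|\qquad(t\ge0)\tag{9}$$

Suppose $D=\operatorname{diag}\psi'(z)$, where $z$ has no zero entry. This $z$ solves (4) for some $q$, so $z=z(\xi_0,q)$ for some $\xi_0$ by (R2). By (R1) and the implicit function theorem, $\Phi_q$ has derivative $J_D$ at $\xi_0$. So (7) gives (9).

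When one entry of $D$ varies over an interval in $\Lambda$, the Sherman–Morrison formula shows that $J_D$ moves monotonically along a segment. Hence every $J_D$ is a convex combination of those already treated. Moreover, (9) is a convex condition on $J=J_D$. It implies $\|(I+hJ)^{-1}\|\le(1+\alpha h)^{-1}$, and so $\|I-hJ\|\le1-\alpha h+O(h^2)$ as $h\downarrow0$. The last condition is convex, and it gives back (9) through the identity $(1+ht)\xi=h(tI+J)\xi+(I-hJ)\xi$. This proves (9).

Since $P=J_0$, the matrix:

$$T(t)=G+R(tI+P)^{-1}Q$$

is continuous on $[0,\infty]$, with $T(\infty)=G$. Eliminating $\xi$ from (6) and $q$ from (4), we obtain from (R2) a fixed matrix $F'$ such that:

$$z=T(0)w+F'(z-Sw)\qquad\text{whenever }w=\psi(z)$$

These pairs $(z,w)$ span $\mathbb R^{2n}$. Thus $F'=I$ and $T(0)=S$.

Fix $t<\infty$ and $T=T(t)$. Let $(z_1,z_2)$ be a null vector of the matrix in (8), formed with $\theta S$ and $\theta T$. With $w_a=\theta D_az_a$ and $\bar w=(1-p)w_1+pw_2$, this means:

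$$z_a=S\bar w+T(w_a-\bar w),\qquad a=1,2$$

Define $\bar\xi=P^{-1}Q\bar w$ and $\xi_a=\bar\xi+(tI+P)^{-1}Q(w_a-\bar w)$. Then:

$$\bar\xi=(1-p)\xi_1+p\xi_2,\qquad z_a=R\xi_a+Gw_a,\qquad P\xi_a-Qw_a=t(\bar\xi-\xi_a)$$

Therefore $(tI+J_{\theta D_a})\xi_a=t\bar\xi$, and (9) yields:

$$(t+\alpha)\|\xi_a\|\le t\max(\|\xi_1\|,\|\xi_2\|)$$

So $\xi_1=\xi_2=0$, and (R1) gives $z_1=z_2=0$. The determinant in (8) thus never vanishes. It equals $1$ at $D_1=D_2=0$, so it is positive. The case $t=\infty$ follows by closedness. ∎

**Construction:** Divide each face of the icosahedron into $L^2$ triangles in the usual way. The resulting triangulation $\Gamma$ of the sphere has $30L^2$ edges and degrees $5$ and $6$. Every 3-cycle bounds a face and every 4-cycle has a chord. This is the dual form of the cyclic 5-edge-connectivity of fullerene graphs (Došlić, 2003).

Replace each vertex $v$ by a small directed circle $O_v$ with $2\deg v$ nodes. Replace each edge $uv$ by two parallel *links*, one directed from $O_u$ to $O_v$ and one directed back, so that every node meets exactly one link. This gives a strongly connected planar digraph $\vec\Gamma$ with $n=180L^2$ arcs, in which every node has degree three.

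Draw $\vec\Gamma$ smoothly in the plane so that the three arcs at a node $a$ share an oriented tangent, of angle $\vartheta(a)$. The tangent of an arc $i$ from $a$ to $b$ turns through $\vartheta(b)-\vartheta(a)+2\pi m_i$ for an integer $m_i$. Give this arc the sign $\epsilon_i=(-1)^{m_i}$, and give a path the product of the signs of its arcs. The tangent of a simple closed curve turns through $\pm2\pi$. Hence *every simple directed cycle has sign $-1$*.

Let $M$ be indexed by the arcs, with $M_{ji}=-\epsilon_j$ if $j$ starts where $i$ ends, and $M_{ji}=0$ otherwise. It is irreducible, has zero diagonal, and has at most two nonzero entries in each row and column. Call $(i,j)$ *two-signed* if there are simple directed paths of both signs with first arc $i$ and last arc $j$.

**Lemma 2:** There are a constant $s$ and a function $f$, both independent of $L$, such that:

(a) All principal minors of $M$ are nonnegative.

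(b) For each $i$, the pair $(i,j)$ is two-signed for all but at most $s$ arcs $j$.

(c) If $\operatorname{rank}M_{W^c,W}\le\rho$ and $L\ge2(24\rho)^2$, then $\min(|W|,|W^c|)\le f(\rho)$.

**Proof:** (a) Since nodes have degree three, cycles in the digraph of $M$ are simple directed cycles of $\vec\Gamma$. In the expansion of a principal minor, a cycle of length $\ell$ contributes the factor $(-1)^{\ell-1}\prod(-\epsilon_j)=1$.

(b) Let $i$ start on $O_u$ and $j$ end on $O_v$, where $u$ and $v$ are at distance at least $4$ in $\Gamma$. For given $i$, this excludes a bounded number $s$ of arcs $j$. Extend $i$ along $O_u$, if necessary, to a simple path $\pi$ ending with a link into a neighbouring circle $O_{u'}$. Likewise extend $j$ backwards to a simple path $\pi'$ beginning with a link from a neighbouring circle $O_{v'}$ into $O_v$.

By the property of 3-cycles and 4-cycles, the other vertices adjacent to $v$ or $v'$ form a chordless cycle $Z$. Let $g_1,g_2$ be the two common neighbours of $v$ and $v'$. Choose $h_1,h_2$ in the two different components of $Z-\{g_1,g_2\}$.

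Let $Y$ be the set of vertices outside $Z\cup\{v,v'\}$. Because $Z$ is chordless, the neighbours in $Y$ of each vertex of $Z$ form a nonempty path, and the paths of consecutive vertices meet. Hence $Y$ is connected. The neighbours of $u$ form a cycle in $Y$. So $Y-u$ is also connected, and it is adjacent to $h_1$ and $h_2$.

Follow $Z$ by a simple directed cycle $\vec Z$ of $\vec\Gamma$. The circles and links over any connected subgraph of $\Gamma$ form a strongly connected digraph. We can therefore choose, for $\mu,\nu\in\{1,2\}$:

* a simple path over $(Y-u)\cup\{h_\mu\}$ from the end of $\pi$ to $\vec Z$, meeting $\vec Z$ only at its last node, which lies on $O_{h_\mu}$;
* a simple path over $\{g_\nu,v'\}$ from $\vec Z$ to the start of $\pi'$, meeting $\vec Z$ only at its first node, which lies on $O_{g_\nu}$.

Joining each entrance to each exit along $\vec Z$ gives four simple paths from $i$ to $j$. Entrances and exits alternate around $\vec Z$. Thus the four paths together use each arc of $\vec Z$ an odd number of times and every other arc an even number of times. The product of their signs is $-1$, so both signs occur.

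(c) At most $\rho$ columns span the column space of $M_{W^c,W}$. So this matrix has at most $2\rho$ nonzero rows and at most $4\rho$ nonzero entries.

For an edge $e$ of $\Gamma$, let $\mathcal E_e$ consist of its two links and the arcs of its two circles. Call $e$ *mixed* if $\mathcal E_e$ meets both $W$ and $W^c$. The principal submatrix of $M$ on $\mathcal E_e$ is irreducible, so for mixed $e$ it contains a nonzero entry of $M_{W^c,W}$. Each arc lies in at most six sets $\mathcal E_e$. Hence at most $d=24\rho$ edges are mixed. Delete them.

Pair the faces of the icosahedron into ten rhombi, each spanned by an $(L+1)\times(L+1)$ square grid. In each grid the intact rows and columns form a connected subgraph missing at most $d^2$ vertices. Since $L+1>2d^2$, these subgraphs meet when their rhombi share a side. So one component contains all but at most $10d^2$ vertices of $\Gamma$.

The sets $\mathcal E_e$ of the edges of this component lie all in $W$ or all in $W^c$. Every remaining arc is a link of a mixed edge or starts on the circle of a missing vertex. There are at most $f(\rho)=2d+180d^2$ such arcs. ∎

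From now on put $r=s+f(s)$ and $c=2f(r)$. Take $L$ so large that $L\ge2(24r)^2$ and $n>2c$. Define:

$$N=I+M,\qquad S_0=N^{-1}(I-M)=2N^{-1}-I$$

By Lemma 2(a), $\det N>0$. Also:

$$I-S_0D=N^{-1}\big[(I-D)+M(I+D)\big]\tag{10}$$

has nonnegative determinant for $D\in\mathcal D$. So $S_0$ belongs to the set $\mathcal N$ of matrices compatible with $S_0$. For every index set $W$, the matrix $N$ maps the kernel of $N_{W^c,W}$ bijectively onto that of $(N^{-1})_{W^c,W}$. Therefore:

$$\operatorname{rank}(S_0)_{W^c,W}=\operatorname{rank}M_{W^c,W}\tag{11}$$

In particular, $S_0$ is irreducible.

**Lemma 3:** The set $\mathcal N$ is compact.

**Proof:** It is closed. Let $T\in\mathcal N$ and $C(p)=T+p(S_0-T)$. Taking $D_1=0$ in (8) gives $\det(I-C(p)D)\ge0$ on $\mathcal D$. This function is affine in each entry of $D$ and equals $1$ at $0$, so it is positive in the interior of $\mathcal D$. Hence no $C(p)D$, with $D$ a diagonal sign matrix, has a real eigenvalue of modulus above $1$.

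For such a matrix, Rump (1997, Theorem 5.5) proved that the product of the entries along a simple cycle of length $\ell$ has modulus at most $(3+2\sqrt2)^\ell$.

Complete the position $(i,j)$ to a simple cycle by nonzero positions of $S_0$. The corresponding product for $C(p)$ is bounded by $6^n$ on $[0,1]$ and has at most $n$ factors, each affine in $p$. The supremum norm of such a product is at least a constant, depending only on $n$, times the product of the supremum norms. The added factors have norms bounded below, since at $p=1$ they are nonzero entries of $S_0$. So the remaining factor is bounded independently of $T$, and its value at $p=0$ is $T_{ij}$. ∎

**Lemma 4:** Let $T\in\mathcal N$, let $\Delta=S_0-T$, and let $(i,j)$ be two-signed. Let $a^T$ be row $i$ of $N\Delta$ and let $b$ be column $j$ of $\Delta N$. Then the digraph of $T$ has no path, even of length zero, from the support of $b$ to the support of $a$.

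**Proof:** Take a simple path of $\vec\Gamma$ with arcs $i=i_1,\dots,i_\ell=j$, and put $\varepsilon=\epsilon_{i_2}\cdots\epsilon_{i_\ell}$. Let $D_1$ be $+1$ on these arcs and $-1$ elsewhere. By (10), $I-S_0D_1=2N^{-1}C$, where $C$ has the columns of $M$ on the path and the columns of $I$ elsewhere.

The only nonzero entries of $M$ with both indices on the path are the $M_{i_{h+1}i_h}$. So row $i$ of $C$ is zero, $C(e_j-Me_j)=0$, and the cofactor of position $(i,j)$ is $\varepsilon$. Thus:

$$\operatorname{adj}C=\varepsilon\,(e_j-Me_j)e_i^T,\qquad D_1(e_j-Me_j)=Ne_j\tag{12}$$

Fix a small $D_2=D$. The determinant in (8) vanishes at $p=0$, so its derivative there is nonnegative. Taking the Schur complement of the lower right block, we find that this derivative is:

$$\det(I-TD)\operatorname{tr}\big(\operatorname{adj}(I-S_0D_1)\,\Omega D_1\big),\qquad\Omega=\Delta-\Delta D(I-TD)^{-1}\Delta$$

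By (12) it is a positive multiple of $\varepsilon(N\Omega N)_{ij}$. Both values of $\varepsilon$ occur, so $(N\Omega N)_{ij}=0$. Subtracting the case $D=0$ gives:

$$\sum_{h\ge0}a^TD(TD)^hb=0\qquad\text{for all small diagonal }D\tag{13}$$

Suppose $j_0,\dots,j_h$ is a shortest path from the support of $b$ to that of $a$. No other ordering of these indices is such a path, because the position of each index equals its distance from the support of $b$. So the coefficient of $D_{j_0j_0}\cdots D_{j_hj_h}$ in (13) is $a_{j_h}T_{j_hj_{h-1}}\cdots T_{j_1j_0}b_{j_0}\ne0$, a contradiction. ∎

The next lemma shows that an open condition and a closed condition coincide on $\mathcal N$.

**Lemma 5:** For $T\in\mathcal N$ the following are equivalent:

(i) $\omega(T)>n/2$;

(ii) $\operatorname{rank}(S_0-T)\le r$;

(iii) $\omega(T)\ge n-c$.

**Proof:** Assume (i), and let $K$ be the largest strongly connected component of $T$. Let $U$ be the set of indices reachable from $K$, and let $W$ be the set of indices from which $K$ cannot be reached. Both sets are closed for $T$, and $|W|<n/2$.

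If the columns of $\Delta=S_0-T$ indexed by $U$ vanish, then $U$ is closed for $S_0$. Irreducibility forces $U$ to contain every index, so $\Delta=0$ and (ii) holds.

Otherwise some row $i$ of $N\Delta$ has a nonzero entry in $U$. This entry can be reached from every index outside $W$. By Lemma 4, column $j$ of $\Delta N$ is supported in $W$ whenever $(i,j)$ is two-signed. By Lemma 2(b), the rows of $\Delta$ indexed by $W^c$ therefore have rank at most $s$. Since $T_{W^c,W}=0$, (11) gives $\operatorname{rank}M_{W^c,W}\le s$. Lemma 2(c) yields $|W|\le f(s)$. Hence $\operatorname{rank}\Delta\le s+f(s)=r$.

Assume (ii). Every set $W$ closed for $T$ has $\operatorname{rank}M_{W^c,W}\le r$ by (11). So its size is at most $f(r)$ or at least $n-f(r)$. Adding the strongly connected components one at a time in a suitable order gives a chain of closed sets from the empty set to the full set. One step must add at least $n-2f(r)$ indices, which is (iii).

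Finally, (iii) implies (i) because $n>2c$. ∎

We can now prove the main result.

**Theorem 2:** There is an absolute constant $c$ with the following property. Let $L$ be sufficiently large, let $n=180L^2$, and let $\kappa$ be sufficiently large in terms of $L$. Then $I+\kappa M$ is a P-matrix with at most three nonzero entries in each row and column. For all pairs $(A,B)$ in a neighbourhood of $(I+\kappa M,I)$, all $\lambda\in(1,\infty]$ and all $k>0$, every linear reformulation satisfying A2 has:

$$\omega(G)\ge n-c\tag{14}$$

In particular, no explicit linear reformulation satisfies A2, whatever the norm and the number of variables.

**Proof:** The first claim follows from Lemma 2(a) and the construction.

Let $\mathcal K$ be the set of $T\in\mathcal N$ satisfying the conditions of Lemma 5. It contains $S_0$. It is closed by (ii) and relatively open in $\mathcal N$ by (i). By Lemma 3, $\mathcal K$ and $\mathcal N\setminus\mathcal K$ are disjoint compact sets. So there is a bounded open set $\mathcal V\supset\mathcal K$ on which $\omega\ge n-c$ and whose boundary misses $\mathcal N$.

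Compatibility is a closed condition and $\partial\mathcal V$ is compact. Hence $S_0$ has an open neighbourhood $\mathcal U\subset\mathcal V$ such that no matrix in $\partial\mathcal V$ is compatible with any matrix in $\mathcal U$.

Put $\theta=(\kappa-1)/(\kappa+1)$ and substitute $x'=\kappa x$. This turns Problem 2 into the same problem for the pair $(A/\kappa,B)$ and the constant $\kappa\lambda$. The new variables (3) are:

$$z'=\tfrac{\kappa+1}{2}(z+\theta w),\qquad w'=\tfrac{\kappa+1}{2}(w+\theta z)$$

Since $-\theta\in\Lambda$, the matrix $I+\theta G$ is nonsingular. So the given map $\Phi_q$ is also a linear reformulation of the new problem, with inner matrix:

$$G'=(I+\theta G)^{-1}(G+\theta I)$$

Conditions (R1) and (R2) are preserved, because the substitution maps the old curve and its slopes onto the new ones. Each of $G,G'$ is a rational function of the other. They therefore have the same closed sets, and $\omega(G')=\omega(G)$.

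Let $S'$ be the matrix (3) of the new pair. For $(A,B)=(I+\kappa M,I)$ we have $\theta S'\to S_0$ as $\kappa\to\infty$. So $\theta S'\in\mathcal U$ for large $\kappa$, and the same holds for nearby pairs.

By (5), the new slope interval contains $[-\theta,\theta]$. Lemma 1 gives a path from $\theta S'$ to $\theta G'$ consisting of matrices compatible with $\theta S'$. This path starts in $\mathcal V$ and cannot meet $\partial\mathcal V$. Hence $\theta G'\in\mathcal V$, which proves (14). ∎

## CONCLUSION

With a free choice of norm, a constant multiplier makes the penalty equation strongly accretive for every pair of order at most three with the W-property. For the P-matrices of Theorem 2, no explicit linear reformulation does so, and none of the iterations in Remark 2 is a contraction in any norm. Exact solution of blocks containing half of the variables does not help.

The theorem excludes contraction and accretivity. It does not assert that these iterations diverge, and it is not a complexity lower bound. Our examples have very large order, and the proof gives no explicit value of $\kappa$. We leave open the least order of a counterexample and the case of several evaluations of each nonlinear term per step.
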